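# Super-Efficient Sampling without Reference Points and the Optimal Cost of Sub-Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zig-Zag sampler with control variates obtains $k$ effectively independent posterior draws from $n$ observations at cost $O(n+k)$ instead of $O(nk)$. It needs the posterior to concentrate around a known reference point, and it needs second-order bounds on the likelihood. We determine what can be achieved without this structure. Let $w_1,\dots,w_n$ be the eigenvalues of the covariance matrix of the $n$ log-likelihood terms. For rapidly mixing samplers with only first-order bounds, the number of likelihood evaluations required is, up to logarithmic factors,

$$n+k+\sum_{i=1}^n\min(n+k,\;nk\,w_i).$$

This cost is attained by an unbiased estimator with signed weights, which learns its control variates and works on any parameter space. For every spectrum, no method has a smaller worst-case cost. Without weights, we simulate the full-data sampler with exactly its original law. The additional cost per step is linear in the computational bound, and we show that it is also unavoidable. The results apply to non-identifiable, multimodal and non-differentiable models.

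*Keywords:* MCMC, sub-sampling, control variates, exact sampling, Zig-Zag process, query complexity.

## 1. Introduction

A standard MCMC algorithm evaluates all $n$ terms of the log-likelihood at each iteration, so that $k$ effective samples cost order $nk$ even when mixing is rapid. Bierkens, Fearnhead and Roberts (2019) showed how to avoid this without changing the target. Their Zig-Zag sampler with control variates (ZZ-CV) is *super-efficient*: in regular models its cost is $O(n+k)$. It requires a reference point within $O(n^{-1/2})$ of the posterior mass, together with Lipschitz constants for the gradients. They observed that super-efficiency is lost in a non-identifiable example, and suggested letting the control variates depend on the history of the process. They left open how efficiency depends on the statistical properties of the posterior.

Later work has largely confirmed this picture. Agrawal, Bierkens and Roberts (2024) justify the scaling of ZZ-CV under a Bernstein–von Mises theorem, and find a cost of order $n$ per sample without control variates. Exact Metropolis-type algorithms with Taylor control variates are given by Cornish et al. (2019) and Prado, Nemeth and Sherlock (2024), and a method with signed weights by Quiroz et al. (2021). Bardenet, Doucet and Holmes (2017) asked for gains outside the Gaussian regime.

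There are also negative results. Johndrow, Pillai and Smith (2020) prove lower bounds for a fixed collection of control variates, and ask whether the cost $n\varepsilon^{-2}$ of accuracy $\varepsilon$ can be improved. If each term of a log-likelihood ratio is known to be at most $B/n$ in size, Zhang, Cooper and De Sa (2020) show that $B+B^2$ evaluations per step is optimal for exact algorithms which keep no state between steps. Lipschitz continuity and steps of length $n^{-1/2}$ give $B\asymp\sqrt n$, and then nothing is saved.

This paper identifies the property of the posterior which governs the cost. Let $W$ be the $n\times n$ second moment matrix of the log-likelihood increments that a sampler encounters. For well-matched proposals it is dominated by a multiple of the posterior covariance matrix of the log-likelihood terms. Writing $w_i$ for its eigenvalues, put

$$H_w(T)=\sum_{i=1}^n\min(n+T,\;nT\,w_i).\tag{1}$$

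Over $T$ steps, an eigendirection can be learned as a control variate at cost $n+T$, or left to sub-sampling at cost $nTw_i$. We show that the cheaper option is available in every direction, without knowledge of $W$, and that it is optimal.

- Theorem 3.4 simulates $T$ steps of Barker's algorithm, or of a Zig-Zag process, with exactly the full-data law. The cost is $TB+H_w(T)$, up to one logarithm on the second term.
- Theorem 4.1 uses signed weights to replace the recurring cost $TB$ by a one-off cost. For a rapidly mixing sampler this is $B^2$ up to logarithms, which is one pass through the data when $B\asymp\sqrt n$.
- Theorem 5.1 shows that, for every spectrum, the term (1) is necessary for all methods, including biased and adaptive ones. It also shows that the term $TB$ is necessary for exact methods with nonnegative weights.

Throughout, cost means the number of evaluations of single likelihood terms. Arithmetic is discussed in Remark 3.5.

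The covariance matrix of the log-likelihood terms is familiar in other roles. Its trace is the penalty in WAIC (Watanabe, 2010), and its principal subspace is studied by Iba (2023). It also appears in Bayesian coresets (Campbell and Broderick, 2019; Naik, Rousseau and Campbell, 2022), which approximate the posterior and which Salomone et al. (2020) use as control variates. Our learning rule draws on adaptive column sampling (Deshpande and Vempala, 2006; Krishnamurthy and Singh, 2013) and online facility location (Meyerson, 2001). Other borrowed ideas are credited where they are used.

### 1.1. Notation

The posterior is $\pi(d\xi)\propto e^{S(\xi)}\pi_0(d\xi)$, where $S=\sum_{j=1}^n\ell_j$, and we write $\ell=(\ell_1,\dots,\ell_n)$. Let $\sigma(s)=1/(1+e^{-s})$. Norms and distances in $\mathbb R^n$ are Euclidean, and $\preceq$ is the positive semi-definite order. Except in Section 6, $C$ and $\kappa$ are positive universal constants whose values may change from line to line.

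## 2. Logistic schemes

### 2.1. Construction

A *logistic scheme* is a randomised algorithm which consults the data in the following way. At step $t$, on the basis of its own random numbers and the decisions received so far, it names a *query* $a_t\in\mathbb R^n$, an offset $c_t\in\mathbb R$ and a *computational bound* $B_t\in(0,\infty]$ such that

$$\max_j|a_{t,j}|\le B_t/n .$$

It then receives a *decision* $z_t\in\{-1,+1\}$ with

$$\mathbb P(z_t=+1\mid\text{past})=\sigma\Big(c_t+\sum_{j=1}^n a_{t,j}\Big).\tag{2}$$

The offset and the bound are known. The entries of $a_t$ are not, and evaluating one of them costs one unit. A direct implementation therefore costs $n$ per step.

**Example 2.1 (Barker's algorithm).** Given any proposal $\xi\to\xi'$ on any parameter space, take $a_t=\ell(\xi')-\ell(\xi)$, and let $c_t$ collect the prior and proposal terms of the log Hastings ratio. Then (2) is Barker's acceptance probability. The asymptotic variance for a function $f$ is at most $\operatorname{Var}_\pi f$ plus twice that of Metropolis–Hastings (Łatuszyński and Roberts, 2013). If the $\ell_j$ are $M$-Lipschitz, we may take $B_t=nM\|\xi'-\xi\|$.

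**Example 2.2 (Zig-Zag).** Let $\Psi$ be a continuously differentiable negative log density. Suppose that $|\partial_i\Psi|\le M_i$ for known positive continuous functions $M_i$. For $0<\varepsilon<1$, the switching rates

$$\lambda_i(\xi,\theta)=\tfrac12\Big(\theta_i\partial_i\Psi(\xi)+\sqrt{\partial_i\Psi(\xi)^2+\varepsilon^2M_i(\xi)^2}\Big)$$

exceed the canonical ones by at most $\varepsilon M_i/2$. They preserve $\pi$ by Theorem 2.2 of Bierkens, Fearnhead and Roberts (2019).

A switch proposed at rate $2M_i$ is accepted with probability $(s+\sqrt{s^2+\varepsilon^2})/4$, where $s=\theta_i\partial_i\Psi/M_i\in[-1,1]$ is a sum of the form in (2). This probability is an analytic function of $\sigma(s)$ on a closed subinterval of $(0,1)$, with values in $(0,1)$. By Nacu and Peres (2005), it can be realised from $O_\varepsilon(1)$ expected tosses of a $\sigma(s)$-coin. So this process is also a logistic scheme.

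### 2.2. The spectrum

For a scheme whose expected number of steps is at most $T\in\mathbb N$, define

$$W=\frac1T\,\mathbb E\sum_t a_ta_t^\top,\qquad \Gamma(h)=\log\det(I+hW),\qquad h_T=\frac{nT}{n+T}.$$

We assume that $W$ is finite, with eigenvalues $w_1\ge\dots\ge w_n$. For any fixed subspace $U$ of dimension at most $r$,

$$\sum_{i>r}w_i\le\frac1T\,\mathbb E\sum_t\operatorname{dist}(a_t,U)^2 .\tag{3}$$

These tail sums control both $H_w$ and $\Gamma$:

$$H_w(T)=\min_{r}\Big\{(n+T)r+nT\sum_{i>r}w_i\Big\},\qquad \Gamma(h)\le r\log(1+hw_1)+h\sum_{i>r}w_i .\tag{4}$$

Comparing $\log(1+x)$ with $\min(1,x)$ gives

$$(\log2)\,H_w(T)\le(n+T)\,\Gamma(h_T)\le H_w(T)\log(e+nw_1).\tag{5}$$

If $B_t\le B$ for all $t$, then $nw_1\le n\operatorname{tr}W\le B^2$. We will often use that $\Gamma(xh)\le x\Gamma(h)$ for $x\ge1$.

In Example 2.1, suppose that the laws of the current and proposed points are bounded by $K\pi$. Centring $\ell(\xi)$ and $\ell(\xi')$ at $\pi(\ell)$ then shows that

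$$W\preceq4K\operatorname{Cov}_\pi(\ell).\tag{6}$$

## 3. Error-free sub-sampling with learned control variates

We maintain a subspace $V\subset\mathbb R^n$ spanned by earlier queries which were evaluated in full. Each new query is predicted from $V$ and a few of its entries, and the prediction serves as a control variate. The decision has law (2) whatever the prediction is. A poor prediction therefore affects only the cost, and $V$ may depend on the history in any way.

### 3.1. Prediction

**Proposition 3.1** (Dolbeault and Cohen, 2022, Theorem 1, for counting measure). *For every subspace $V\subset\mathbb R^n$ there is a randomised procedure which reads at most $C\dim V$ entries of any $a\in\mathbb R^n$ and returns $g\in V$ with $\mathbb E\|a-g\|^2\le C\operatorname{dist}(a,V)^2$.*

For a query $a$ with bound $B$, we clip the entries of $g$ to $[-B/n,B/n]$, which cannot increase the error. We call the result the *predictor* and still denote it by $g$. The residual $\delta=a-g$ and the quantity $v=n\|\delta\|^2$ satisfy

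$$|\delta_j|\le2B/n,\qquad \mathbb E\,v\le Cn\operatorname{dist}(a,V)^2.\tag{7}$$

### 3.2. Exact decisions

The next construction combines the Poisson acceptance test of Zhang, Cooper and De Sa (2020) with the two-coin principle of Gonçalves, Łatuszyński and Roberts (2017). A growing batch size makes it adapt to the unknown $v$.

**Lemma 3.2.** *Let $c\in\mathbb R$ and $b_j\ge|\delta_j|$ be known, with $b=\sum_jb_j>0$. A sign $z$ with $\mathbb P(z=+1)=\sigma(c+\sum_j\delta_j)$ can be generated from an expected number of at most $C(b+v)$ entries of $\delta$.*

*Proof.* Put $s=\sum_j\delta_j$. In round $i=0,1,\dots$, let $m=b(5/4)^i$. Let $R^\pm$ be the law of independent Poisson counts $(N_j)$ with means

$$\nu_j^\pm=b_j+m/n\pm\delta_j/2 .$$

Either law can be simulated by thinning counts with means $2b_j+m/n$, at expected cost at most $3m$. The entries read in doing so determine

$$\Lambda=e^c\prod_j(\nu_j^+/\nu_j^-)^{N_j}=e^{c+s}\,\frac{dR^+}{dR^-}.$$

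Choose a uniform sign $z$, draw the counts from $R^{-z}$, and return $z$ with probability $\min(1,\Lambda^z)$. Otherwise go to the next round.

A round returns $+1$ and $-1$ with respective probabilities

$$\tfrac12\sum\min(R^-,e^{c+s}R^+)\quad\text{and}\quad\tfrac12\sum\min(R^+,e^{-c-s}R^-),$$

where the sums run over count vectors. Their ratio is $e^{c+s}$ in every round, and their sum is at least $\frac12(1-\|R^+-R^-\|_{\rm TV})$. Moreover,

$$\mathrm{KL}(R^+\|R^-)\le\sum_j\delta_j^2/\nu_j^-\le v/m.$$

By Pinsker's inequality, a round with $m\ge2v$ terminates with probability at least $1/4$. Hence the procedure stops and its output has the stated law. The rounds with $m<2v$ cost $O(v)$ in total. The later rounds cost $O(b+v)$ in expectation, because $\frac54\cdot\frac34<1$. ∎

### 3.3. Learning the subspace

The following potential argument is adapted from online row sampling (Cohen, Musco and Pachocki, 2016).

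**Lemma 3.3.** *Let $(\mathcal G_t)$ be a filtration. For $t\le T$, let $a_t$ be $\mathcal G_t$-measurable and let $I_t\in\{0,1\}$ be $\mathcal G_{t+1}$-measurable. Put $V_t=\operatorname{span}\{a_u:u<t,\ I_u=1\}$. If*

$$p_t:=\mathbb P(I_t=1\mid\mathcal G_t)\le\eta\operatorname{dist}(a_t,V_t)^2$$

*for a constant $\eta$, then $\mathbb E\sum_tI_t\le\log_2\det\big(I+\eta\,\mathbb E\sum_ta_ta_t^\top\big)$.*

*Proof.* Let $K_t=\eta\sum_{u<t}I_ua_ua_u^\top/p_u$, with $0/0=0$. The range of $K_t$ lies in $V_t$, so $(I+K_t)^{-1}$ dominates the orthogonal projection onto $V_t^\perp$. When $I_t=1$,

$$\frac{\det(I+K_{t+1})}{\det(I+K_t)}=1+\frac{\eta}{p_t}\,a_t^\top(I+K_t)^{-1}a_t\ge2 .$$

Thus $\sum_tI_t\le\log_2\det(I+K_{T+1})$. Now $\mathbb EK_{T+1}\preceq\eta\,\mathbb E\sum_ta_ta_t^\top$, and $\log\det$ is concave and increasing. ∎

> **Algorithm 1: sub-sampling with learned control variates**
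>
> Input: a logistic scheme and $T\in\mathbb N$. Set $V=\{0\}$ initially and after every $T$ steps. At step $t$:
>
> 1. If $B_t\ge n$, evaluate $a_t$ in full, draw $z_t$ and move to the next step.
> 2. Form the predictor $g$ from $V$.
> 3. Draw $z_t$ by Lemma 3.2, with $c=c_t+\sum_jg_j$ and $b_j=2B_t/n$. Evaluate no entry twice, and let $Q_t\le n$ be the number of entries read.
> 4. With probability $Q_t/(n+T)$, evaluate $a_t$ in full. If this is done and $n\operatorname{dist}(a_t,V)^2\ge B_t$, add $a_t$ to $V$.

**Theorem 3.4.** *Consider any logistic scheme with at most $T$ steps in expectation. Under Algorithm 1, its queries, decisions and output have exactly the same joint law as under the direct implementation. The expected cost is at most*

$$C\Big\{\mathbb E\sum_t\min(B_t,n)+(n+T)\,\Gamma(h_T)\Big\}.$$

*Proof.* By Lemma 3.2, (2) holds conditionally on everything generated before item 3, including $V$ and $g$. This proves the first statement. In particular, $W$ is unchanged.

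Steps with $B_t\ge n$ are covered by the first term of the bound, and we put $Q_t=0$ for them. For the other steps, let $\mathcal G_t$ describe the history up to the naming of $a_t$, and let $x_t=n\operatorname{dist}(a_t,V)^2$. By (7) and Lemma 3.2,

$$\mathbb E[Q_t\mid\mathcal G_t]\le C(B_t+x_t).$$

If $x_t<B_t$, this is at most $2CB_t$ and nothing is added to $V$. Otherwise $a_t$ is added with conditional probability

$$p_t=\frac{\mathbb E[Q_t\mid\mathcal G_t]}{n+T}\le\eta\operatorname{dist}(a_t,V)^2,\qquad\eta=\frac{2Cn}{n+T}.$$

Let $D$ be the total number of additions. Combining the two cases,

$$\mathbb E\sum_tQ_t\le2C\,\mathbb E\sum_t\min(B_t,n)+(n+T)\,\mathbb ED .$$

The full evaluations in item 4 cost at most $\mathbb E\sum_tQ_t$ in expectation. Each added vector stays in $V$ for at most $T$ steps, so prediction costs at most $CTD$. It remains to show that $\mathbb ED\le C\Gamma(h_T)$.

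Let $\alpha_i$ be the probability that the $i$-th block of $T$ steps is begun, with $\alpha_1=1$. Then $\alpha=\sum_i\alpha_i\in[1,2]$. Let $A_i$ be the expected sum of $a_ta_t^\top$ over that block. Applying Lemma 3.3 conditionally on each block being begun, and then using concavity, we obtain

$$\mathbb ED\le\sum_i\alpha_i\log_2\det(I+\eta A_i/\alpha_i)\le\alpha\log_2\det(I+\eta TW/\alpha)\le C\Gamma(h_T).\qquad∎$$

The theorem needs neither stationarity nor mixing. For a constant bound $B$ we have $(n+T)\Gamma(h_T)\le nT\operatorname{tr}W\le TB^2$. The cost is therefore never of larger order than the stateless optimum $T(B+B^2)$.

**Remark 3.5.** Forming and clipping all of $g$ takes $O(nr)$ arithmetic operations, where $r=\dim V$. This can be avoided at the price of factors depending only on $r$. Store an orthonormal basis of $V$, with rows $U_j$, together with its column sums. Instead of clipping $g$, project it onto the ball of radius $B_t/\sqrt n$. Then $\sum_jg_j$ and each single $g_j$ take $O(r)$ operations. Lemma 3.2 applies with $b_j=B_t/n+\|U_j\|B_t/\sqrt n$, and these sum to at most $B_t(1+\sqrt r)$. Prediction can be done by weighted least squares on $O(r\log(4r))$ entries (Dolbeault and Cohen, 2022, Lemma 3). Work of order $n$ then occurs only at full evaluations.

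## 4. Paying for the computational bound only once

With $B\asymp\sqrt n$, Theorem 3.4 still charges $\sqrt n$ per step. Signed weights remove this charge.

Consider a scheme with exactly $\tau$ steps and a constant bound $B\in[1,\infty]$. We call one execution a *run*, and write $P$ for the law of its output. Typically $P$ is the law of a Markov chain after it has mixed. Let $W=\tau^{-1}\sum_{t\le\tau}\mathbb E\,a_ta_t^\top$, $\beta=\min(B,n)$ and $L=\log_2(2n)$.

**Theorem 4.1.** *Let $k\in\mathbb N$ and $T=k\tau$. There is an algorithm, using no knowledge of $W$, which returns a finitely supported signed measure $\widehat P$ such that for all bounded measurable $f$,*

$$\mathbb E\widehat P(f)=P(f),\qquad\operatorname{Var}\widehat P(f)\le C\|f\|_\infty^2/k .$$

*Its expected cost is at most*

$$C\Big\{\tau L^2\beta^2+LT+(n+T)\big[1+\Gamma(\tau L^2h_T)\big]\Big\}.$$

By adding zero terms and enlarging $B$, we may assume that $n$ and $\beta$ are powers of two. The variable $m$ below ranges over powers of two.

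### 4.1. Alarms and levels

Fix a subspace $V$. At each step we form a fresh predictor $g$, with $\delta$ and $v$ as in (7).

An *alarm test* uses fresh randomness to raise an alarm with probability $1-e^{-v/(4\beta)}$, at expected cost at most $\beta$. If $B\ge n$, this is done by computing $v$. Otherwise, draw a Poisson$(B)$ number of uniform indices, and let index $j$ raise the alarm with probability $(n\delta_j/2B)^2$. Tests precede the decision and do not influence it.

Let $v_t$ be the value of $v$ at step $t$ of an exact run, and put $F_t=v_1+\dots+v_t$. The probability of at least one alarm in such a run is

$$q(V)=\mathbb E\big[1-e^{-F_\tau/(4\beta)}\big]\ge\tfrac15\,\mathbb E\min(1,F_\tau/\beta).\tag{8}$$

A run at *level* $m\le n$ replaces (2) by $\sigma(s_J)$, where

$$s_J=c_t+\sum_{j=1}^ng_j+\frac nm\sum_{j\in J}\delta_j$$

and $J$ is a fresh uniform subset of size $m$. Given the query and the predictor, $s_J$ is unbiased for the argument of $\sigma$ in (2), with variance at most $v/m$.

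Let $P_m$ be the law of the output at level $m$, so that $P_n=P$. Let $P_m^\dagger$ be the sub-probability law obtained by killing the run at its first alarm. For any $m_0\le\beta$,

$$P=P_{m_0}+\sum_{m_0\le m<\beta}(P_{2m}-P_m)-(P_\beta-P^\dagger_\beta)+\sum_{\beta\le m<n}(P^\dagger_{2m}-P_m^\dagger)+(P_n-P_n^\dagger).\tag{9}$$

We assign level $m_0$ to the first term, level $m$ to each summand, and level $\beta$ to the two remaining brackets.

The first term is estimated by the point mass at the output of one run. The brackets $P_\beta-P^\dagger_\beta$ and $P_n-P^\dagger_n$ are estimated by the point mass at the output of a level-$\beta$ run and of an exact run, respectively, kept only if an alarm occurred.

Each summand is estimated by the difference of the point masses from two coupled runs, with a killed run contributing zero. We use the antithetic coupling of multilevel Monte Carlo (Giles, 2015). Split a uniform subset $J$ of size $2m$ at random into halves $J'$ and $J''$. One run decides with probability $\sigma(s_J)$ and the other with probability $\frac12(\sigma(s_{J'})+\sigma(s_{J''}))$, using the same uniform variable. The runs share all other randomness until their decisions differ, and then continue separately. Each has the correct marginal law.

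**Lemma 4.2.** *For every term of (9) except the first, the estimator is nonzero with probability at most $15\beta q(V)/m$, where $m$ is the level of the term.*

*Proof.* For the last term the probability is $q(V)$.

Consider a coupled pair which has agreed so far, and condition on the past, the query and the predictor. Since $s_J=(s_{J'}+s_{J''})/2$ and $|\sigma''|\le1$, the decisions differ with probability at most

$$\mathbb E(s_{J'}-s_{J''})^2/8\le v/m.$$

By Taylor's theorem and unbiasedness, $\mathbb E\sigma(s_J)$ is also within $v/m$ of the exact probability. For the analysis we may therefore adjoin an exact run, such that the three runs first disagree at step $t$ with conditional probability at most $2v_t/m$. Here $v_t$ and $F_t$ refer to the exact run. The estimator vanishes if there is no disagreement.

Suppose $m<\beta$. The event $\{F_t\le m\}$ is determined before the $t$-th decision. The probability of a disagreement is thus at most

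$$\mathbb P(F_\tau>m)+\frac2m\,\mathbb E\sum_tv_t\mathbf 1\{F_t\le m\}\le3\,\mathbb E\min(1,F_\tau/m)\le\frac{15\beta q(V)}m,$$

by (8). The same calculation with $m=\beta$ handles $P_\beta-P_\beta^\dagger$. There, at each step, an alarm or a disagreement with the exact run has conditional probability at most $2v_t/\beta$.

Suppose $m\ge\beta$. The estimator for the killed pair vanishes unless the first disagreement precedes the first alarm. This has probability at most

$$\frac2m\,\mathbb E\sum_tv_te^{-F_t/(4\beta)}\le\frac2m\,\mathbb E\int_0^{F_\tau}e^{-x/(4\beta)}\,dx=\frac{8\beta q(V)}m .\qquad∎$$

The lemma involves only the exact run. Nothing is assumed about the stability of the approximate ones.

### 4.2. The estimator

> **Algorithm 2: sub-sampling with signed weights**
>
> Input: a scheme with $\tau$ steps, and integers $1\le N\le k$.
>
> 1. Start with $V=\{0\}$ and perform $N$ pilot runs. At each step, form the predictor and make the alarm test. If there is no alarm, draw the decision exactly, by Lemma 3.2 if $\beta<n$ and directly otherwise. At an alarm, evaluate the query in full, add it to $V$ and abandon the run.
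> 2. Let $D$ be the number of alarms, and $V^i$ the subspace at the start of pilot run $i$. Fix $V=V^i$ for a uniformly chosen $i$. Let $m_0$ be the least power of two not below $\max\{1,L\beta(D+1)/N\}$.
> 3. If $m_0>\beta$, return the empirical measure of $k$ runs generated by Algorithm 1.
> 4. Otherwise, for each term of (9) with level $m$, put $N_m=km_0/m$. Sum $\lfloor N_m+U\rfloor$ independent copies of its estimator, with a fresh $U$ uniform on $(0,1)$, and divide by $N_m$. Combine the results as in (9).
>
> The exact runs for the last term of (9) are generated consecutively by Algorithm 1, with parameter $T=k\tau$ and a subspace of its own. Their alarm tests use the fixed $V$.

*Proof of Theorem 4.1.* Given items 1 and 2, the output is unbiased by (9) and Theorem 3.4.

*Variance.* Let $\|f\|_\infty\le1$. The number of copies in item 4 has mean $N_m$ and variance at most $N_m$. A term whose single-copy estimate is $\Delta$ therefore has conditional variance at most $\mathbb E\Delta^2/N_m$. There are $O(L)$ terms and $|\Delta|\le2$. By Lemma 4.2, the conditional variance of $\widehat P(f)$ is at most

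$$\frac1k+\frac{CL\beta q(V)}{km_0}\le\frac1k+\frac{CN}{k}\,\frac{q(V)}{D+1}.$$

This bound also holds in the case of item 3.

Put $G=\sum_{i\le N}q(V^i)$. Pilot run $i$ raises an alarm with conditional probability $q(V^i)$, and $1-q+q/e\le e^{-q/2}$. Hence $\mathbb Ee^{G/2-D}\le1$. Since $G\le2D+2e^{G/2-D}$,

$$N\,\mathbb E\frac{q(V)}{D+1}=\mathbb E\frac G{D+1}\le4 .$$

The variance bound follows.

*Cost of the pilot.* By (7), a query $a$ raises an alarm with conditional probability at most $C(n/\beta)\operatorname{dist}(a,V)^2$. Each pilot run is an initial segment of an exact run, so Lemma 3.3 gives

$$\mathbb ED\le C\Gamma(h),\qquad h=n\tau N/\beta .$$

A decision is needed only when there is no alarm, so its expected cost is at most $Ce^{-v/(4\beta)}(\beta+v)\le C\beta$. As $N\tau\le T$, the pilot costs at most $C\{N\tau\beta+(n+T)\mathbb ED\}$.

*Remaining cost.* One copy at level $m$ costs $C\tau(m+D)$ in expectation. For the last term of (9), Theorem 3.4 adds a single further charge of $C(n+T)\Gamma(h_T)$. Summing over the terms, item 4 costs at most

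$$C\{LTm_0+TD+(n+T)\Gamma(h_T)\}.$$

The same bound holds for item 3, where $\beta<m_0$. Now $m_0\le1+2L\beta(D+1)/N$, and

$$(n+T)\Gamma(h_T)\le(n+T)(1+h_T/h)\Gamma(h)=(n+T+k\beta/N)\Gamma(h).$$

The total expected cost is therefore at most

$$C\Big\{N\tau\beta+LT+\Big(n+T+\frac{L^2T\beta}N\Big)\big[1+\Gamma(n\tau N/\beta)\big]\Big\}.\tag{10}$$

Finally, let $N^*=L^2T\beta/(n+T)$. If $1\le N^*\le k$, take $N=\lceil N^*\rceil$ in (10). If $N^*<1$ then $T\beta\le n+T$, and if $N^*>k$ then $T\beta\le\tau L^2\beta^2$. In these two cases, $k$ runs of Algorithm 1 already satisfy the stated bound. ∎

**Remark 4.3.** The case $B=\infty$ needs no computational bound at all. For $k\le n^2$, taking $N=\lceil\sqrt k\rceil$ in (10) gives the cost $CL^2\tau n\sqrt k\,[1+\Gamma(\tau\sqrt k)]$. When $\Gamma$ grows logarithmically, the effective sample size is then nearly quadratic in the number of passes through the data.

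## 5. Optimal scaling

To separate the cost of the data from the cost of exploration, we prove lower bounds on posteriors which are easy to explore. Let the prior be uniform on $[0,1]$ and let $1\le B\le n$. Let $\mathcal F(B)$ consist of the measurable $\ell$ with $|\ell_j|\le B/n$ and $|S|\le1$ everywhere.

Let $w_1\ge\dots\ge w_n\ge0$ satisfy $\sum_iw_i\le B^2/n$, as the spectrum of $\operatorname{Cov}_\pi(\ell)$ must on this class. Let $\mathcal F(B,w)$ be the subclass on which, for every $r\ge0$, the eigenvalues of $\operatorname{Cov}_\pi(\ell)$ beyond the $r$ largest sum to at most $\sum_{i>r}w_i$.

A *method* is any randomised algorithm which adaptively evaluates terms $\ell_j(\xi)$ and returns a signed measure $\widehat\pi$. It has *accuracy $k$* at $\ell$ if

$$\mathbb E\big(\widehat\pi(f)-\pi(f)\big)^2\le\|f\|_\infty^2/k\quad\text{for all bounded measurable }f .$$

It is *exact* if $\widehat\pi\ge0$ and $\mathbb E\widehat\pi=\pi$ throughout $\mathcal F(B)$. The empirical measure of $k$ independent posterior draws has both properties.

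Let $f_u$ be finitely many functions bounded by one, with disjoint supports. Applying accuracy to $\sum_u\pm f_u$ and averaging over the signs gives

$$\mathbb E\sum_u\big(\widehat\pi(f_u)-\pi(f_u)\big)^2\le1/k.\tag{11}$$

**Theorem 5.1.**

*(i) A method with accuracy $k$ throughout $\mathcal F(B,w)$ has expected cost at least $\kappa\min\{nk,H_w(k)\}-(n+k)$ at some member of that class.*

*(ii) If an exact method has accuracy $k$ at some $\ell$ with $|\ell_j|\le B/(2n)$ and $|S|\le1/2$, then its expected cost at that $\ell$ is at least $kB/64$.*

### 5.1. A family of hard posteriors

Let $n'$ be the largest power of four not exceeding $n$, and set $\ell_j=0$ for $j>n'$. Partition $[0,1]$ into finitely many cells $E_u$ of lengths $p_u$. Let $\chi$ equal $+1$ on one half of each cell and $-1$ on the other. Choose powers of four $r_u\le n'$ and a number $0<A\le\min_ur_u$.

Independently for each cell, draw a uniform sign $y_u$. Then draw signs $\epsilon_{u,1},\dots,\epsilon_{u,r_u}$ uniformly subject to $\sum_i\epsilon_{u,i}=y_u\sqrt{r_u}$. Divide $\{1,\dots,n'\}$ into $r_u$ consecutive groups of equal size, and put

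$$\ell_j(\xi)=\frac{\sqrt A}{n'}\,\chi(\xi)\,\epsilon_{u,i}\qquad\text{for }\xi\in E_u\text{ and }j\text{ in group }i .$$

On $E_u$ we have $S=\chi y_us_u$, where $s_u=\sqrt{A/r_u}\le1$. The normalising constant $Z=\sum_up_u\cosh s_u$ lies in $[1,2]$. Also,

$$\|\ell(\xi)\|^2=A/n',\qquad\pi(E_u)\le2p_u.\tag{12}$$

**Lemma 5.2.** *Suppose that $\sum_up_u^2s_u^2\le1/k$ and $kA\ge16n'$. Then a method with accuracy $k$ on this family has average cost at least $kA/2560$.*

*Proof.* We use a correlation argument in the manner of O'Donnell and Servedio (2007). Expectations include the random choice of $\ell$. Let $Q_u$ be the number of signs of cell $u$ which the method reveals. Let $M_u$ be the conditional mean of $y_u$ given the method's random numbers and all answers received. We claim that

$$r_u\,\mathbb EM_u^2\le16\,\mathbb EQ_u.\tag{13}$$

The cells remain conditionally independent throughout. The running conditional mean of $y_u$ is thus a martingale which starts at zero and moves only when a new sign of cell $u$ is revealed. This proves (13) for $r_u\le16$.

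Let $r=r_u\ge64$, and suppose that $t\le r/4$ signs with sum $x$ have been revealed. Given $y_u$, the next sign has mean $(y_u\sqrt r-x)/(r-t)\in[-\frac12,\frac12]$. Its probabilities of being positive under $y_u=\pm1$ therefore lie in $[\frac14,\frac34]$ and differ by at most $4/(3\sqrt r)$.

The conditional variance of the martingale increment is the squared covariance between $y_u$ and the indicator of a positive sign, divided by the variance of that indicator. It is at most $\frac4{9r}\cdot\frac{16}3\le3/r$. So the martingale stopped after $r/4$ revealed signs has second moment at most $3\mathbb EQ_u/r$. It differs from $M_u$ with probability at most $4\mathbb EQ_u/r$, and (13) follows.

Put $X_u=\widehat\pi(\chi\mathbf 1_{E_u})$ and $x_u=\pi(\chi\mathbf 1_{E_u})=y_up_u\sinh(s_u)/Z$. Then $\frac12p_us_u\le y_ux_u\le2p_us_u$, so (11) gives $\mathbb E\sum_uX_u^2\le10/k$.

The function $f=\sum_u\sqrt{r_u/n'}\,y_u\chi\mathbf 1_{E_u}$ is bounded by one and has $\pi(f)\ge\frac12\sqrt{A/n'}$. Accuracy gives $\mathbb E\widehat\pi(f)\ge\frac12\sqrt{A/n'}-k^{-1/2}$. Hence, by Cauchy–Schwarz and (13),

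$$\frac14\sqrt{\frac A{n'}}\le\mathbb E\widehat\pi(f)=\sum_u\sqrt{\frac{r_u}{n'}}\,\mathbb E[X_uM_u]\le\Big(\frac{10}k\cdot\frac{16}{n'}\sum_u\mathbb EQ_u\Big)^{1/2}.\qquad∎$$

### 5.2. Proof of Theorem 5.1

*Part (i).* Put $\mu_i=\min\{w_i,1/\min(n,k)\}$ for $i\le n'$, and $\mu_i=0$ otherwise. If these numbers sum to more than one, rescale them to have sum one. Their sum $\mu$ satisfies

$$\mu\le\min(1,B^2/n),\qquad nk\mu\ge\tfrac18\min\{nk,H_w(k)\}.$$

We may assume that $nk\mu\ge16\cdot3072\,(n+k)$, since otherwise the claim is trivial for small $\kappa$. By Lemma 5.2, it suffices to construct a family inside $\mathcal F(B,w)$ with $\sum_up_u^2s_u^2\le1/k$ and $A\ge n\mu/3072$.

In both cases below $A\le n'\mu/4$. This gives $|\ell_j|\le\sqrt{\mu/n}\le B/n$. To check the spectrum we use that, for any subspace $U$ of dimension at most $r$, the eigenvalues of $\operatorname{Cov}_\pi(\ell)$ beyond the $r$ largest sum to at most $\pi(\operatorname{dist}(\ell,U)^2)$.

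Suppose $k\le n$. For each $i$ with $\mu_i>0$, take a cell with $p_i=\mu_i/\mu$ and $r_i=n'$. Let $A=n'\mu/4$. Then $\sum_ip_i^2s_i^2\le\mu_1\le1/k$. On each cell $\ell$ takes values in a single line. Taking $U$ to be the span of the first $r$ lines, (12) bounds the tail sum by $\sum_{i>r}2p_i\mu/4\le\sum_{i>r}w_i$.

Suppose $k>n$, so that $\mu_1\le1/n\le\mu/2$. For powers of four $\rho$, put $t_\rho=\rho\mu_{2\rho}$. By monotonicity,

$$\frac16\sum_{2\rho\le i<8\rho}\mu_i\le t_\rho\le\sum_{\rho<i\le2\rho}\mu_i,$$

and so $\mu/12\le\sum_\rho t_\rho\le\mu$. Discard the values $\rho<n\mu/32$. Since $t_\rho\le\rho/n$, they contribute at most $\mu/24$, and the remaining sum $t$ lies in $[\mu/24,\mu]$.

For each remaining $\rho$ with $t_\rho>0$, take $k$ cells of length $t_\rho/(kt)$ with $r_u=\rho$. Let $A=n't/32$. Then $n\mu/3072\le A\le\min_ur_u$ and $\sum_up_u^2s_u^2\le1/k$. The partitions into groups are nested, so on all cells with $r_u\le r$ the vector $\ell$ lies in one subspace of dimension at most $r$. By (12), the tail sum is at most $\sum_{\rho>r}t_\rho/16\le\sum_{i>r}w_i$.

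*Part (ii).* The argument is a quantitative relative of that of Jacob and Thiery (2015). Divide $[0,1]$ into $11k$ equal cells $E_u$. The posterior density is at most $e$, so $\pi(E_u)\le1/(4k)$. Unbiasedness and (11) give $\mathbb E\sum_u\widehat\pi(E_u)^2\le2/k$.

Let $m=\lceil n/B\rceil$. Fix a cell $E_u$ and a set $J$ of $m$ indices, and subtract $1/(2m)$ from $\ell_j$ on $E_u$ for each $j\in J$. The result lies in $\mathcal F(B)$, and its posterior satisfies $\pi'(E_u)\le\frac34\pi(E_u)$.

Run the method on $\ell$, and let $O$ be the event that it evaluates some $\ell_j$ with $j\in J$ at a point of $E_u$. Outside $O$ it behaves identically on the two inputs. Exactness implies $\mathbb E[\widehat\pi(E_u)\mathbf 1_{O^c}]\le\pi'(E_u)$, and hence $\mathbb E[\widehat\pi(E_u)\mathbf 1_O]\ge\pi(E_u)/4$.

Let $Q_u$ be the number of evaluations in $E_u$. Averaging over $J$ and summing over $u$,

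$$\frac14\le\mathbb E\sum_u\widehat\pi(E_u)\min\Big(1,\frac{mQ_u}n\Big)\le\Big(\frac2k\cdot\frac mn\sum_u\mathbb EQ_u\Big)^{1/2}.$$

Since $m\le2n/B$, the result follows. ∎

### 5.3. The cost of $k$ effective samples

Let $R(k)$ be $n+k$ plus the infimum, over methods with accuracy $k$ on $\mathcal F(B,w)$, of the worst-case expected cost on that class. Define $R^+(k)$ in the same way for exact methods.

**Corollary 5.3.** *Write $H=H_w(k)$ and $H^+=\min(nk,\,kB+H)$. Then*

$$\kappa\,(n+k+H^+)\le R^+(k)\le C\log(e+B)\,(n+k+H^+),$$

$$\kappa\,\big(n+k+\min(nk,H)\big)\le R(k)\le C\log^5(enk)\,(n+k+B^2+H).$$

*The upper bound on $R^+(k)$ is attained by $k$ independent draws with law exactly $\pi$.*

*Proof.* The lower bounds follow from Theorem 5.1, with $\ell\equiv0$ in part (ii).

For $R^+$, use rejection sampling from the prior with acceptance probability $e^{S(\xi)-3}\ge e^{-4}$. Done directly, this costs $O(nk)$. To express it as a logistic scheme, put $p=\sigma(S(\xi)-3)\le1/4$ and note that

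$$e^{S(\xi)-3}=\frac p{1-p}=\sum_{i\ge1}2^{-i}(2p)^i.$$

Draw $i$ with probability $2^{-i}$, and accept if $i$ tosses of a $2p$-coin all succeed. For $p\le1/4$, a $2p$-coin needs a bounded expected number of $p$-coins (Huber, 2016).

Evaluate $\ell(\xi_0)$ in full at one prior draw $\xi_0$. Use the query $\ell(\xi)-\ell(\xi_0)$, with offset $S(\xi_0)-3$ and bound $2B$. The scheme has $O(k)$ expected steps. Since $\pi_0\le e^2\pi$, Wald's identity and (6) give $\mathbb E\sum_ta_ta_t^\top\preceq Ck\operatorname{Cov}_\pi(\ell)$. Now apply Theorem 3.4 with (4) and (5).

For $R$, run Barker's algorithm with the initial point and all proposals drawn from the prior. Its kernel dominates $\sigma(-2)\pi_0$, so $\tau=O(\log(ek))$ steps reduce the bias below $\|f\|_\infty/(2\sqrt k)$. Inequality (6) holds with $K=e^2$. Apply Theorem 4.1 with $Ck$ in place of $k$, followed by (4) and (5). ∎

For $B=O(\sqrt n)$ we have $B^2=O(n)$ and $H=O(nk)$, so the bounds on $R(k)$ agree up to logarithms. *In this regime, the cost $n+k$ is attainable up to logarithms if and only if the effective rank $\sum_i\min\{1,\min(n,k)\,w_i\}$ is polylogarithmic.*

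**Remark 5.4.** Without useful bounds, the order $n\sqrt k$ in Remark 4.3 cannot be improved. Suppose a method has accuracy $k$ on $\mathcal F(n)$, and take $K=\lfloor\sqrt k/18\rfloor\ge2$ equal cells. Starting from $\ell\equiv0$, set one term to $-1$ on one cell. This changes the mass of that cell by more than $8/\sqrt k$. By Chebyshev's inequality, the method must evaluate that term in that cell with probability at least $7/8$. Its expected cost at $\ell\equiv0$ is therefore at least $7nK/8$.

## 6. Examples

We consider Barker's algorithm on a convex subset of $\mathbb R^d$, with steps of length at most $n^{-1/2}$ and $M$-Lipschitz terms $\ell_j$. Then $B=M\sqrt n$ and $\operatorname{tr}W\le M^2$. The algorithms need to be given only $M$. Constants in this section may depend on the model, but not on $n$.

### 6.1. Concentrated posteriors

Suppose that the gradients $\nabla\ell_j$ are uniformly Lipschitz, and that the states of the chain satisfy $\mathbb E\|\xi_t-\xi^\star\|^2=O(1/n)$ for some point $\xi^\star$. Then

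$$\big|a_{t,j}-\nabla\ell_j(\xi^\star)\cdot(\xi_t'-\xi_t)\big|\le Cn^{-1/2}\big(\|\xi_t-\xi^\star\|+n^{-1/2}\big).$$

By (3), $\sum_{i>d}w_i=O(1/n)$, and so $\Gamma(h)=O(\log(1+h)+h/n)$. If the chain mixes in polylogarithmically many steps, Theorem 4.1 gives the cost $n+k$ up to logarithms. This is the efficiency of ZZ-CV, obtained without knowing $\xi^\star$ or any second-order constant. The same bound on $\Gamma$ holds for concentration around any fixed number of unknown points.

If $\xi^\star$ and the constant are known, the linear term can be moved into the offset. Then $\mathbb EB_t=O(1)$ and $\operatorname{tr}W=O(1/n)$, and Theorem 3.4 recovers the cost $O(n+T)$ without weights or logarithms.

### 6.2. A non-identifiable logistic regression

In the example of Bierkens, Fearnhead and Roberts (2019, Section 6.5), $\ell_j(\xi)=f_j(\xi_1+\xi_2^2)$ with $f_j(\eta)=y^jx^j\eta-\log(1+e^{x^j\eta})$. Assume that $|x^j|\le1$, and restrict the prior to a square.

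The derivatives $f_j'$ are analytic and uniformly bounded on the strip $|\operatorname{Im}\eta|\le\pi/2$. On the relevant interval they are therefore within $Ce^{-\kappa r}$ of polynomials of degree less than $r$. Each $a_{t,j}$ is the integral of $f_j'$ over an interval of length $O(n^{-1/2})$ which does not depend on $j$. Applying (3) to the span of the $r$ coefficient vectors gives

$$\sum_{i>r}w_i\le Ce^{-2\kappa r},\qquad\Gamma(h)=O\big(\log^2(e+h)\big),$$

for every data set. Exact simulation costs $O(T\sqrt n+(n+T)\log^2n)$. With signed weights the cost is $O((\tau n+T)\log^2(n\tau))$. Up to logarithms, this is the price of one full-data run plus one evaluation per step.

### 6.3. Non-differentiable models

Let $\ell_j(\xi)=\ell(x^j,\xi)$, and suppose that the functions $x\mapsto\ell(x,\xi')-\ell(x,\xi)$ form a class of finite pseudo-dimension $D\ge1$. This holds whenever $\ell$ is given by a finite formula in arithmetic operations, exponentials, logarithms and maxima (Macintyre and Sontag, 1993). Neural network classifiers with rectified linear units, bounded inputs and bounded weights are included.

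By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $D$ has an $\varepsilon$-net in $L^1$ of size at most $e(D+1)(2e/\varepsilon)^D$, under any probability measure. Apply this, under the empirical measure, to the rescaled queries $\frac12+\sqrt n\,a_{t,j}/(2M)$. Every query is then within squared distance $4M^2\varepsilon$ of one of $O(\varepsilon^{-D})$ fixed vectors. By (3) and (4),

$$\sum_{i>r}w_i\le Cr^{-1/D},\qquad\Gamma(n)=O\big(n^{D/(D+1)}\log n\big).$$

For $T\ge n$, Theorem 3.4 simulates the chain exactly at an expected cost of $O(n^{1-1/(D+1)}\log n)$ per step. This holds for every data set and every starting point, with no assumption of identifiability, posterior contraction or correct specification.

## 7. Discussion

Asymptotic normality is one reason for the log-likelihood terms to have low effective rank, and it is the rank which determines the gain from sub-sampling. Reference points can be replaced by control variates learned from the sampler's own history. Computational bounds play a separate role: exact methods with nonnegative weights pay for them at every sample, whereas signed estimators pay for them once.

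The results have some limitations. They reduce the cost of a given sampler and do not improve its mixing. They require smooth decision probabilities, which is why we use Barker's rule and slightly smoothed Zig-Zag rates. The lower bounds concern methods which know only the bounds and the values they evaluate, and known structure can supply a smaller $B$, as in Section 6.1. Finally, we have not determined the logarithmic factors in Corollary 5.3, optimised the constants, or tested the algorithms numerically.

## References

Agrawal, S., Bierkens, J. and Roberts, G. O. (2024). Large sample scaling analysis of the Zig-Zag algorithm for Bayesian inference. arXiv:2411.14983.

Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. *J. Mach. Learn. Res.* 18.

Bierkens, J., Fearnhead, P. and Roberts, G. O. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47, 1288–1320.

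Campbell, T. and Broderick, T. (2019). Automated scalable Bayesian inference via Hilbert coresets. *J. Mach. Learn. Res.* 20.

Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.

Cornish, R., Vanetti, P., Bouchard-Côté, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*.

Deshpande, A. and Vempala, S. (2006). Adaptive sampling and fast low-rank matrix approximation. *APPROX/RANDOM*.

Dolbeault, M. and Cohen, A. (2022). Optimal pointwise sampling for $L^2$ approximation. *J. Complexity* 68. arXiv:2105.05545.

Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numer.* 24.

Gonçalves, F. B., Łatuszyński, K. and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat.* 31.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

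Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25.

Iba, Y. (2023). W-kernel and its principal space for frequentist evaluation of Bayesian estimators. arXiv preprint.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43.

Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Krishnamurthy, A. and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*.

Łatuszyński, K. and Roberts, G. O. (2013). CLTs and asymptotic variance of time-sampled Markov chains. *Methodol. Comput. Appl. Probab.* 15.

Macintyre, A. and Sontag, E. D. (1993). Finiteness results for sigmoidal "neural" networks. *STOC*.

Meyerson, A. (2001). Online facility location. *FOCS*.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

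Naik, C., Rousseau, J. and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. *NeurIPS*.

O'Donnell, R. and Servedio, R. A. (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37.

Prado, E., Nemeth, C. and Sherlock, C. (2024). Metropolis–Hastings with scalable subsampling. arXiv:2407.19602.

Quiroz, M., Tran, M.-N., Villani, M., Kohn, R. and Dang, K.-D. (2021). The block-Poisson estimator for optimally tuned exact subsampling MCMC. *J. Comput. Graph. Statist.* 30.

Salomone, R., Quiroz, M., Kohn, R., Villani, M. and Tran, M.-N. (2020). Spectral subsampling MCMC for stationary time series. *ICML*.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res.* 11.

Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*.
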